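# Two-Armed Contextual Bandits on Low-Rank Panels: Minimax Regret up to Logarithms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $N$ agents who choose between two arms simultaneously for $T$ rounds. Baseline rewards are bounded but otherwise arbitrary, noise is sub-Gaussian, and contexts are fixed in advance. Each agent's treatment effect is its own unknown function of its own context, less a known cost. The only link between agents is that the agent-time effect matrix has rank at most $r$. This extends the contextual model of *Nonstationary Latent Bandits*, which leaves lower bounds open.

For every bounded star-shaped class of effect functions, we determine the minimax regret up to logarithms, for all $N$, $T$ and $r\le N$. Two special cases hold without costs when $T\le N$. For linear effects with contexts and coefficients in the unit ball of $\mathbb R^d$, the rate is $N\sqrt{T\min(r,d,\sqrt T)}$, which is at most $N\sqrt{rT}$ even for $d=\infty$. For $s$-Hölder effects on $[0,1]^d$ and bounded rank, it is $N(\sqrt T+T^{1-s/d})$. We also settle drifting linear effects in every dimension. The matching algorithm knows $r$ and the class, and it is not computationally efficient.

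## 1 Introduction

Many decision problems involve a panel of units that are treated repeatedly and in parallel. The units may record different covariates and respond to them differently, while a few latent factors drive all of their responses. Two examples illustrate this.

**Example 1: Store promotions.** A retailer decides each day which stores run a promotion. Each store has its own local indicators, but the gain from promoting depends on a few economy-wide conditions that these indicators reflect.

**Example 2: Mobile health.** An application decides each morning which users receive a prompt. Users wear different sensors, while the usefulness of a prompt follows a few shared influences, such as weather and holidays.

*Nonstationary Latent Bandits* (Anonymous; henceforth NLB) models such problems with low-rank agent-time reward matrices and agent-specific linear effects. Its algorithms complete the matrices, regress the imputed effects on each agent's contexts, and act $\epsilon$-greedily. Its upper bounds require $T<N$ and have an exponent of $T$ of at least $3/4$. It asks for a lower bound and conjectures that a dependence on $\sqrt{NT}$ is necessary. Finding the best possible regret raises two difficulties.

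**Challenge 1: No shared parameter.** Suppose agent $i$ sees $x_{i,t}=O_iz_t$ and has coefficient $\beta_i=O_i\theta$, where $O_i$ is an unknown rotation. The effect matrix has rank one, yet the matrix of coefficients can have full rank. Methods that learn a common coefficient subspace do not apply.

**Challenge 2: Simultaneous play.** Low rank helps to denoise a column after it is observed. All $N$ actions in that column must be chosen beforehand, so one forecasting error can be paid for $N$ times.

**Contributions.** All results concern two arms, bounded means, sub-Gaussian noise, and contexts fixed in advance.

First, we prove a lower bound for every bounded star-shaped effect class, when known treatment costs are allowed (Theorem 1). It depends on the class only through its sequential entropy.

Second, we give an inefficient algorithm that, knowing the rank bound and the class, matches this bound up to logarithms (Theorem 2). It needs no low-rank baseline, incoherence, margin condition or context distribution.

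Third, we evaluate the rate for unit-ball linear classes and Hölder classes, without costs (Corollaries 1 and 2). With bounded rank and $T\le N$, infinite-dimensional linear effects cost $\sqrt T$ per agent, against $T^{3/4}$ for unlinked agents. Hölder effects reach $\sqrt T$ per agent exactly when $s\ge d/2$.

Finally, we determine the rate for unit-ball linear effects under a known variation budget, in every dimension (Theorem 3).

## 2 Related Work

**Bandits with a nuisance baseline.** Centering the action removes an arbitrary baseline (Greenewald et al., 2017; Krishnamurthy et al., 2018), and Kim et al. (2025) obtain near-optimal regret this way for a single agent with fixed linear arms. Farias et al. (2022) use a low-rank panel of untreated donors to help one experimental unit. We use action centering, but all our units learn, and each has its own effect function.

**Multi-task bandits.** The closest minimax result is by Yang et al. (2021). They obtain $N\sqrt{rT}+\sqrt{rdNT}$, up to logarithms, for coefficients in a common $r$-dimensional subspace, well-conditioned Gaussian contexts and $T\ge d^2$. Their rank assumption concerns coefficients and ours concerns realized effects. Neither implies the other. The two partitions in our lower bound follow their two reductions. Our result covers nonparametric classes and arbitrary contexts, where a third term can dominate.

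**General effect classes and parallel play.** Inverse gap weighting reduces contextual bandits to online regression (Abe & Long, 1999; Foster & Rakhlin, 2020). Han et al. (2020) study batching for linear rewards, and Chan et al. (2021) bound the price of parallel play for a single shared reward function. Daskalakis & Golowich (2022) introduce hierarchical aggregation for noiseless online regression. Our forecaster combines their idea with weighted majority (Littlestone & Warmuth, 1994) to tolerate inexact labels. Our lower bound refines the gapped dimension of Jia et al. (2025) by confining all gaps to one dyadic range.

The plan of imputing effects and then regressing agent by agent comes from NLB. To our knowledge, matching bounds for agent-specific contextual effects linked only by the rank of the effect matrix are new.

## 3 Framework

Fix integers $N,T\ge1$ and $1\le r\le N$, and a nonempty class $\mathcal F$ of functions $\mathcal X\to[-1,1]$. An instance fixes in advance functions $f_i\in\mathcal F$, contexts $x_{i,t}\in\mathcal X$, costs $c_{i,t}\in[-1,1]$ and baselines $\mu_{i,t}\in[-1,1]$. The potential outcomes are
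$$R_{i,t}(a)=\mu_{i,t}+a\,\tau_{i,t}+\xi_{i,t}(a),\qquad \tau_{i,t}=f_i(x_{i,t})-c_{i,t},\qquad a\in\{0,1\}.$$
At time $t$ the learner sees all current contexts and costs, chooses all actions $A_{i,t}$, and then observes $R_{i,t}=R_{i,t}(A_{i,t})$.

**A1 (Boundedness and noise).** We have $|\tau_{i,t}|\le1$. The noise variables are independent and satisfy $\mathbb Ee^{\lambda\xi}\le e^{\lambda^2/2}$ for all $\lambda$.

**A2 (Low rank).** The $N\times T$ matrix $\tau$ has rank at most $r$.

If both mean reward matrices have rank at most $S$, as in NLB, then A2 holds with $r=\min(2S,N)$. The dynamic regret is
$$\mathcal R=\mathbb E\sum_{i,t}\{\max(\tau_{i,t},0)-A_{i,t}\tau_{i,t}\}.$$
Let $\mathcal R^*$ be its minimax value over instances satisfying A1 and A2, for policies that know $N,T,r$ and $\mathcal F$. Let $\mathcal R_0^*$ be the minimax value when all costs are zero.

An *expert* is a map from finite context sequences to $[-1,1]$. A set of experts is a *$\gamma$-cover* if, for every $f\in\mathcal F$ and every sequence $x_{1:T}$, it contains an $e$ with
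$$|e(x_{1:t})-f(x_t)|\le\gamma\quad\text{for all }t\le T.$$
This is the expert form of sequential covering (Ben-David et al., 2009; Rakhlin et al., 2015). The *sequential entropy* $h(\gamma)$ is the logarithm of the size of a smallest $\gamma$-cover. Experts that output preset grid values show that $h(\gamma)\le T\log\lceil1/\gamma\rceil$. In particular, $h(1)=0$.

Throughout, $\Lambda=\log(8NT)$, and $c,C$ are positive constants, universal unless stated otherwise.

## 4 Impute-and-Forecast Bandits

Write $\gamma_\ell=2^{-\ell}$. The algorithm has one integer parameter $L\ge0$, with $\kappa:=\gamma_L\ge1/(NT)$.

### 4.1 Covering the Effect Matrix

A *panel rule* $g$ computes values $g_{i,t}\in[-1,1]$ from the contexts and costs of all agents up to time $t$.

**Lemma 1.** *There is a finite family $\mathcal G$ of panel rules with*
$$\log|\mathcal G|\le C\Lambda^2\,[N\min\{r,h(\kappa)\}+r\,h(\kappa)]$$
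*such that every instance satisfying A1 and A2 has some $g^*\in\mathcal G$ with $\sum_{i,t}(g^*_{i,t}-\tau_{i,t})^2\le9NT\kappa^2$.*

The proof, in Appendix B.1, addresses Challenge 1. All rows of $\tau$ are well-conditioned combinations of $O(r\log 2r)$ anchor rows. Hence only the anchors' effect functions need to be described.

### 4.2 The Algorithm

The algorithm has a shared imputer and one forecaster per agent. The imputer works through a column after its rewards arrive, so simultaneous play does not affect it. Each forecaster learns from imputed effects, which are much less noisy than rewards when the panel is large.

**Algorithm 1: Impute and Forecast (IAF)**

**Input:** $L$; the family $\mathcal G$; smallest $\gamma_\ell$-covers $\mathcal E_\ell$ for $1\le\ell\le L$; $\eta=1/48$. All weights $\pi(g)$ for $g\in\mathcal G$ and $v_{i,\ell}(e)$ for $e\in\mathcal E_\ell$ start at 1.

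At each time $t$, run Steps 1 and 2 for every agent $i$.

- **Step 1 (Forecast).** Set $b_0=0$. For $\ell=1,\dots,L$, let $m_\ell$ be a $v_{i,\ell}$-weighted median of the values $e(x_{i,1:t})-c_{i,t}$, and let $b_\ell$ be the point of $[b_{\ell-1}-6\gamma_\ell,\,b_{\ell-1}+6\gamma_\ell]$ nearest to $m_\ell$. Put $\hat\tau_{i,t}=b_L$.
- **Step 2 (Act).** Independently across agents, play the greedy arm $\mathbf I\{\hat\tau_{i,t}>0\}$ with probability $1-\epsilon_{i,t}$ and the other arm with probability $\epsilon_{i,t}=\kappa/(2\kappa+|\hat\tau_{i,t}|)$. Let $p_{i,t}$ be the probability of arm 1, and put $w_{i,t}=p_{i,t}(1-p_{i,t})$.

After all rewards arrive, run Steps 3 and 4 for $i=1,\dots,N$ in order.

- **Step 3 (Impute).** Let $y_{i,t}$ be the $\pi$-weighted mean of the values $g_{i,t}$. Then multiply each $\pi(g)$ by $\exp\{-\eta(w_{i,t}g_{i,t}^2-2Z_{i,t}g_{i,t})\}$, where $Z_{i,t}=(A_{i,t}-p_{i,t})R_{i,t}$.
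- **Step 4 (Update).** For each $\ell$, put $\theta=\min(1,w_{i,t}\gamma_\ell/\kappa)$. Multiply $v_{i,\ell}(e)$ by $1-\theta/2$ whenever $|e(x_{i,1:t})-c_{i,t}-y_{i,t}|>2\gamma_\ell$.

## 5 Regret Analysis

Define
$$Q_\gamma(D)=\frac{N\min(r,D)}{\gamma}+\frac{rD}{\gamma}+N\gamma D,\qquad 
\Psi=\sup_{1/(NT)\le\gamma\le1}\min\{NT\gamma,\;Q_\gamma(h(\gamma))\}.$$
At effect size $\gamma$, the first term of $Q_\gamma$ is the price of learning the agents' loadings. The second is the price of learning $r$ effect functions from noisy rewards. The third arises because every agent pays for each new feature of an effect function before any agent has observed it.

**A3 (Star-shaped class).** If $f\in\mathcal F$ and $0\le\lambda\le1$, then $\lambda f\in\mathcal F$.

**Theorem 1 (Lower Bound).** *Under A3, $\mathcal R^*\ge c\,\Psi/\Lambda^2$. The bound holds already for zero baselines and standard Gaussian noise, so that both mean reward matrices have rank at most $r$.*

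**Theorem 2 (Regret Bound for IAF).** *For every class $\mathcal F$ there is an $L$, depending only on $N,T,r$ and $h$, for which Algorithm 1 has $\mathcal R\le C\Lambda^2(1+\Psi)$ on every instance satisfying A1 and A2.*

The proofs are in Appendices A and B. The difficulty in the lower bound is that a large panel measures effects precisely, and their low-order digits could reveal future signs. We therefore extract from $\mathcal F$ a tree whose values are prescribed to within $\gamma/(8NT)$. In the upper bound, noise is paid for once, by the shared imputer. Each forecaster then pays only $\gamma h(\gamma)$ at scale $\gamma$, in place of $h(\gamma)/\gamma$.

*Remark 1.* Theorem 1 can fail without costs, since always treating is optimal for a class of nonnegative functions. It can also fail without A3. For $N=1$ and the two constant functions $\pm1/2$, we have $\Psi\asymp\sqrt T$, but $O(\log T)$ randomized rounds identify the function.

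The next two results need no costs. Write $X\approx Y$ if $cY\le X\le C\Lambda^3Y$. The proofs are in Appendix C.

**Corollary 1 (Linear Effects).** *Let $f_i(x)=x^\top\beta_i$, with contexts and coefficients in the Euclidean unit ball of dimension $d\in\{1,2,\dots,\infty\}$. Then*
$$\mathcal R_0^*\approx N\sqrt{T\min(r,d,\sqrt T)}+\min\{\sqrt{rdNT},\;r^{1/4}(NT)^{3/4}\}.$$
*If $T\le N$, the first term dominates.*

**Corollary 2 (Hölder Effects).** *Let $\mathcal F$ be the unit ball of the Hölder space $C^s([0,1]^d)$, with $s>0$, and put $p=d/s$. With constants depending on $s$ and $d$,*
$$\mathcal R_0^*\approx N\min\{\sqrt{rT},\,T^{\frac{p+1}{p+2}}\}+r^{\frac1{p+2}}(NT)^{\frac{p+1}{p+2}}+NT^{1-1/p}.$$
*If $T\le N$ and $r$ is bounded, this is of order $N(\sqrt T+T^{1-s/d})$.*

Taking $r=N$ removes the link between agents and gives the familiar per-agent rates $\min(\sqrt{dT},T^{3/4})$ and $T^{(s+d)/(2s+d)}$. Thus a low-rank effect matrix improves the exponent of $T$ for rich classes, although the agents share no coefficients.

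Corollary 1 also locates the $\sqrt{NT}$ conjectured in NLB. It is the price $\sqrt{rdNT}$ of learning the time factors, and it is the leading term when $d\ge N$ and $NT\ge rd^2$. For $T\le N$, the price of the loadings is at least as large.

*Remark 2.* The theorems of NLB use further conditions, including a margin condition, stated in an appendix that was not available to us. We impose none of these, so the minimax classes may differ. However, no bound that is $o(N)$ for fixed $T$ can hold over a class containing both instances $\tau\equiv\pm1/2$ with the same contexts and costs. On one of them, the first round alone costs at least $N/4$.

## 6 Extensions

We now let linear effects drift, as in the discounted model of NLB.

**A4 (Variation budget).** Costs are zero and $\tau_{i,t}=x_{i,t}^\top\beta_{i,t}$, with all vectors in the unit ball of dimension $d\le\infty$. For a known $V\in[0,T]$, every agent satisfies $\sum_{t<T}\|\beta_{i,t+1}-\beta_{i,t}\|\le V$.

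**Theorem 3 (Drifting Linear Effects).** *Put*
$$F(n)=\min\{\sqrt{dn}+d^{1/6}V^{1/3}n^{2/3},\;(1+V)^{1/4}n^{3/4}\}.$$
*The minimax regret under A1, A2 and A4 satisfies*
$$\mathcal R_0^*\approx N\min\{\sqrt{rT},F(T)\}+r\,F(NT/r)+N\min\{\sqrt d\,V,\sqrt{VT}\}.$$

For $d=\infty$, bounded rank and $T\le N$, the rate is $N\sqrt{(1+V)T}$. Unlinked agents pay $N(1+V)^{1/4}T^{3/4}$. The proof is in Appendix C.

## 7 Discussion and Open Questions

Imputing effects across the panel and then forecasting agent by agent is minimax optimal up to logarithms, once both steps and the exploration rule are chosen appropriately. Three questions remain. Algorithm 1 enumerates large covers, and we do not know whether its rates are attainable in polynomial time, even for linear effects. We have not determined the price of adapting to an unknown rank. The sharp dependence on the number of arms is also open.

## A Proof of Theorem 1

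Fix $\gamma\in[1/(NT),1]$ and put $\delta=\gamma/(8NT)$. In a complete binary tree of depth $D$, a sign sequence $\sigma\in\{\pm1\}^D$ selects nodes $v_1,\dots,v_D$, where $v_j$ depends only on $\sigma_1,\dots,\sigma_{j-1}$.

A *$\gamma$-tree* labels each node $v$ with a context $x_v$, a cost $c_v\in[-1,1]$ and a gap $\Delta_v\in[\gamma/4,\gamma/2]$, so that every $\sigma$ has some $f_\sigma\in\mathcal F$ with
$$|f_\sigma(x_{v_j})-c_{v_j}-\sigma_j\Delta_{v_j}|\le\delta\quad\text{for all }j\le D.\tag{1}$$

### A.1 From entropy to a tree

**Lemma 2.** *Under A3 there is a $\gamma$-tree of depth at least $h(\gamma)/(C\Lambda^2)$.*

*Proof.* We adapt the version-space argument of Littlestone (1988). Let $\Gamma=\delta\mathbb Z\cap[-1,1]$, and let $\bar f(x)\in\Gamma$ be $f(x)$ rounded toward zero. Put $K=\lceil\log_2(2/\gamma)\rceil$.

For $0\le k\le K$, a *tree of type $k$* has node labels $(x,s^-,s^+)$ with $s^\pm\in\Gamma$ and $2^{k-1}\gamma<s^+-s^-\le2^k\gamma$. A nonempty $G\subseteq\mathcal F$ *realizes* it if every $\sigma$ has some $f\in G$ with $\bar f(x_{v_j})=s_{v_j}^{\sigma_j}$ for all $j$. Let $D_k(G)\ge0$ be the supremum of the depths realized by $G$. It is monotone in $G$.

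A tree of type $k$ realized by $\mathcal F$ yields a $\gamma$-tree of the same depth. Indeed, replace each $f$ by $2^{-k}f$, which lies in $\mathcal F$ by A3, and set
$$c_v=2^{-k-1}(s_v^++s_v^-),\qquad \Delta_v=2^{-k-1}(s_v^+-s_v^-).$$
If some $D_k(\mathcal F)\ge T$, we are done, because $h(\gamma)\le T\Lambda$. Otherwise $\Phi(G)=\sum_{k=0}^KD_k(G)$ is finite.

Given $G$ and $x$, put $G_s=\{f\in G:\bar f(x)=s\}$. Let $\hat s$ maximize $\Phi(G_s)$ over the nonempty $G_s$, taking the smallest maximizer. We claim that
$$G_s\ne\emptyset\ \text{ and }\ |s-\hat s|>\gamma/2\quad\Longrightarrow\quad\Phi(G_s)\le\Phi(G)-1.\tag{2}$$
If not, then $\Phi(G_s)=\Phi(G_{\hat s})=\Phi(G)$. By monotonicity, $D_k(G_s)=D_k(G_{\hat s})=D_k(G)$ for every $k$. Choose $k$ with $2^{k-1}\gamma<|s-\hat s|\le2^k\gamma$. Joining deepest type-$k$ trees of $G_s$ and $G_{\hat s}$ under a root labelled by $x$, $s$ and $\hat s$ gives a tree of depth $D_k(G)+1$ realized by $G$. This contradiction proves (2).

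Now define one expert for each list of at most $\Phi(\mathcal F)$ pairs $(t,s)\in\{1,\dots,T\}\times\Gamma$ with distinct times. The expert starts with $G=\mathcal F$. At a listed time it outputs the listed $s$ and replaces $G$ by $G_s$. At other times it outputs $\hat s$, or zero if $G$ is empty.

Given $f$ and $x_{1:T}$, successively list $(t,\bar f(x_t))$ whenever $|\bar f(x_t)-\hat s|>\gamma/2$. Then $f$ stays in $G$, so by (2) the list has at most $\Phi(\mathcal F)$ entries. Its expert always has error at most $\gamma/2+\delta\le\gamma$. Since $|\Gamma|\le17(NT)^2$ and $K+1\le C\Lambda$,
$$h(\gamma)\le\Phi(\mathcal F)\log(1+T|\Gamma|)\le C\Lambda^2\max_kD_k(\mathcal F).\qquad\square$$

### A.2 From a tree to a hard panel

**Lemma 3.** *If a $\gamma$-tree of depth $D\ge1$ exists, every policy has regret at least $\min\{NT\gamma,Q_\gamma(D)\}/512$ on some instance satisfying A1 and A2. This instance has zero baselines, standard Gaussian noise, and costs taken from the tree.*

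*Proof.* Choose integers $1\le a\le N$ and $1\le b\le\min(D,T)$ with $\min(a,b)\le r$. Split the agents into $a$ groups of size at least $N/(2a)$. Split time into $b$ consecutive blocks of length at least $T/(2b)$.

Before play, each group draws an independent uniform $\sigma$. Its members use $f_\sigma$, and during block $j$ they receive the context and cost of $v_j$. The effect matrix is constant on each group-block rectangle, so its rank is at most $\min(a,b)\le r$. By (1), the effect in block $j$ has sign $\sigma_j$ and magnitude in $[\gamma/8,1]$.

Consider also an ideal experiment with the same contexts and costs, but with effects exactly $\sigma_j\Delta_{v_j}$. By the chain rule, the joint laws of signs and history in the two experiments have Kullback–Leibler divergence at most $NT\delta^2/2$. By Pinsker's inequality, their total variation distance is at most $1/16$.

In the ideal experiment, take a group of size $n$ and one of its actions in the $s$-th round of block $j$. Condition on the other groups' signs and on this group's $\sigma_1,\dots,\sigma_{j-1}$. The contexts and costs shown so far are then fixed, and later signs have had no influence. The sign $\sigma_j$ has changed the conditional means of at most $(s-1)n$ rewards, each by at most $\gamma$.

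If $(s-1)n\le\gamma^{-2}$, the laws of the history under $\sigma_j=\pm1$ therefore have divergence at most $1/2$ and total variation distance at most $1/2$. The action is then wrong with probability at least $1/4$. In the real experiment it is wrong with probability at least $1/8$, and its expected regret is at least $\gamma/64$.

The number of such actions in each rectangle is at least
$$\min\Big\{\frac{NT}{4ab},\ \max(n,\gamma^{-2})\Big\}\ge\frac14\min\Big\{\frac{NT}{ab},\ \frac Na+\gamma^{-2}\Big\}.$$
Summing over the $ab$ rectangles, the regret averaged over signs is at least
$$\tfrac1{256}\min\{NT\gamma,\ Nb\gamma+ab/\gamma\}.$$
If $D\ge T$, take $(a,b)=(1,T)$. Otherwise take the better of $(a,b)=(r,D)$ and $(a,b)=(N,\min(r,D))$. The two corresponding values of $Nb\gamma+ab/\gamma$ sum to at least $Q_\gamma(D)$. $\square$

The function $Q_\gamma$ is nondecreasing, and $Q_\gamma(\lambda D)\le\lambda Q_\gamma(D)$ for $\lambda\ge1$. Theorem 1 follows by applying Lemmas 2 and 3 at every $\gamma$ with $h(\gamma)>0$. $\square$

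## B Proof of Theorem 2

### B.1 Proof of Lemma 1

Fix a smallest $\kappa$-cover. If $h(\kappa)\le r$, let a rule choose one expert $e_i$ per agent and output $e_i(x_{i,1:t})-c_{i,t}$, clipped to $[-1,1]$. Then $\log|\mathcal G|\le Nh(\kappa)$, and some rule has all errors at most $\kappa$.

Suppose now that $h(\kappa)>r$, and put $m=\lceil16r\log(2r)\rceil$. A rule consists of agents $j_1,\dots,j_m$, with repetition allowed, experts $e_1,\dots,e_m$, and an $N\times m$ matrix $B'$ with entries in $\frac{\kappa}{2m}\mathbb Z\cap[-2\sqrt N,2\sqrt N]$. It outputs $B'Y$, clipped entrywise to $[-1,1]$, where
$$Y_{k,t}=e_k(x_{j_k,1:t})-c_{j_k,t}.$$
Counting rules gives
$$\log|\mathcal G|\le m\log N+mh(\kappa)+Nm\log(1+8m\sqrt N/\kappa)\le C\Lambda^2\{Nr+rh(\kappa)\}.$$

If $\tau=0$, take $B'=0$. Otherwise write $\tau=UW$, where $U$ has $\rho\le r$ orthonormal columns and rows $u_i^\top$. We choose the anchors by leverage-score sampling (Drineas et al., 2008). Draw $j_1,\dots,j_m$ independently with probabilities
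$$q_i=\frac{\|u_i\|^2}{2\rho}+\frac1{2N}.$$
Each matrix $u_{j_k}u_{j_k}^\top/q_{j_k}$ has mean $I$ and norm at most $2r$.

We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1) in the following form. If independent positive semidefinite $\rho\times\rho$ matrices have norm at most $K$ and their sum has mean $mI$, then the smallest eigenvalue of the sum is at most $m/2$ with probability at most $\rho e^{-m/(8K)}$.

With $K=2r$ this probability is at most $1/2$. Since $q_i\ge1/(2N)$, some list $J=(j_1,\dots,j_m)$ therefore satisfies $U_J^\top U_J\succeq\frac m{4N}I$, where $U_J$ stacks the listed rows. The matrix $B=U(U_J^\top U_J)^{-1}U_J^\top$ then obeys
$$B\tau_J=\tau,\qquad\|B\|_{\rm op}\le2\sqrt{N/m}.$$
Choose experts such that every entry of $Y-\tau_J$ is at most $\kappa$ in absolute value. Then
$$\|BY-\tau\|_F\le2\sqrt{N/m}\cdot\kappa\sqrt{mT}=2\kappa\sqrt{NT}.$$
Round $B$ toward zero to obtain $B'$. Since $|Y_{k,t}|\le2$, this changes each entry of $BY$ by at most $\kappa$. Clipping cannot increase any error, so the final Frobenius error is at most $3\kappa\sqrt{NT}$. $\square$

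### B.2 The imputer

**Lemma 4.** $\ \mathbb E\sum_{i,t}w_{i,t}(y_{i,t}-\tau_{i,t})^2\le192\log|\mathcal G|+9NT\kappa^2.$

*Proof.* Order the cells $(i,t)$ by time and then by agent. Fix a cell, drop its indices, and condition on the actions and rewards of all earlier cells. Then $p$, $w$, $y$ and the weights $\pi$ are fixed, and $A$ is Bernoulli$(p)$. Hence $\zeta=Z-w\tau$ has conditional mean zero.

For $|\lambda|\le1/4$, put $S=\lambda(A-p)(\mu+A\tau)+\lambda^2(A-p)^2/2$. Then $|S|\le\frac{17}8|\lambda||A-p|\le1$. By A1 and $\mathbb E(A-p)^2=w$,
$$\mathbb Ee^{\lambda Z}\le\mathbb Ee^S\le1+\mathbb ES+\mathbb ES^2\le1+\lambda w\tau+6\lambda^2w.$$
Thus $\mathbb Ee^{\lambda\zeta}\le e^{6\lambda^2w}$.

Write $u_g=g-\tau\in[-2,2]$. Up to a factor that does not depend on $g$, the multiplier in Step 3 equals
$$M_g=\exp(-\eta wu_g^2+2\eta\zeta u_g).$$
Taking $\lambda=2\eta u_g$ and using $\eta=1/48$,
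$$\mathbb EM_g\le e^{-\eta wu_g^2/2}\le1-\eta wu_g^2/4.$$

Let $P$ be the average over $g\in\mathcal G$ of the product of the factors $M_g$ so far. Initially $P=1$. Each cell multiplies $P$ by the $\pi$-weighted mean of $M_g$. By Jensen's inequality for the logarithm and then for the square, the conditional mean increment of $\log P$ is at most $-\eta w(y-\tau)^2/4$.

For a lower bound on the final $P$, keep only the rule $g^*$, whose values are deterministic. Since $\zeta$ has conditional mean zero and $w\le1/4$, Lemma 1 gives
$$\mathbb E\log P\ge-\log|\mathcal G|-\tfrac\eta4\cdot9NT\kappa^2.$$
Comparing the two bounds proves the lemma. $\square$

### B.3 The forecasters

Define $\phi_{i,t}(u)=\min(|u|,\,w_{i,t}u^2/\kappa)$. It is nondecreasing in $|u|$, and
$$\phi(\lambda u)\le\lambda^2\phi(u)\ \ (\lambda\ge1),\qquad\phi(u+u')\le4\phi(u)+4\phi(u').\tag{3}$$

**Lemma 5.** *For each agent, whose index we omit, and on every sample path,*
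$$\sum_t\phi_t(\hat\tau_t-y_t)\le2\kappa T+C\sum_{\ell=1}^L\gamma_\ell h(\gamma_\ell)+\frac C\kappa\sum_tw_t(y_t-\tau_t)^2.$$

*Proof.* Say that scale $\ell$ *fails* at time $t$ if $|m_\ell-y_t|>2\gamma_\ell$.

If none of the scales $1,\dots,\ell$ fails, then $|b_\ell-y_t|\le2\gamma_\ell$. This holds for $\ell=0$ because $|y_t|\le1$. Inductively, $|m_\ell-b_{\ell-1}|\le2\gamma_\ell+4\gamma_\ell$, so $b_\ell=m_\ell$.

Hence $|\hat\tau_t-y_t|\le2\kappa$ if no scale fails. If $\ell$ is the first failing scale, then
$$|\hat\tau_t-y_t|\le4\gamma_\ell+6\sum_{k\ge\ell}\gamma_k\le16\gamma_\ell.$$
By (3),
$$\phi_t(\hat\tau_t-y_t)\le2\kappa+256\sum_{\ell=1}^L\phi_t(\gamma_\ell)\,\mathbf I\{\ell\text{ fails at }t\}.\tag{4}$$

Fix $\ell$. The parameter in Step 4 is $\theta_t=\phi_t(\gamma_\ell)/\gamma_\ell$. When $\ell$ fails, at least half of the weight is penalized, because $m_\ell$ is a weighted median. The total weight is then multiplied by at most $e^{-\theta_t/4}$, and it never increases.

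Some expert has $|e(x_{1:t})-c_t-\tau_t|\le\gamma_\ell$ for all $t$. It is penalized only when $|y_t-\tau_t|>\gamma_\ell$, and then by the factor $1-\theta_t/2\ge e^{-\theta_t}$. Its final weight is at most the final total weight, and the initial total is $e^{h(\gamma_\ell)}$. Taking logarithms and multiplying by $4\gamma_\ell$ gives
$$\sum_t\phi_t(\gamma_\ell)\mathbf I\{\ell\text{ fails at }t\}\le4\gamma_\ell h(\gamma_\ell)+\frac4\kappa\sum_tw_t\gamma_\ell^2\,\mathbf I\{\gamma_\ell<|y_t-\tau_t|\}.$$
Sum over $\ell$, use $\sum_{\ell:\gamma_\ell<z}\gamma_\ell^2\le\frac43z^2$, and insert the result into (4). $\square$

### B.4 Completing the proof

We first show that, given the past rounds, the expected regret of a cell is at most
$$2\kappa+4\phi(\hat\tau-\tau).\tag{5}$$
Put $u=|\hat\tau-\tau|$, and note that $\epsilon\le1/2$ and $w\ge\epsilon/2$.

- If the greedy arm is optimal, the regret is $\epsilon|\tau|\le\kappa+\epsilon u$. We have both $\epsilon u\le u$ and $\epsilon u\le\epsilon\kappa+\epsilon u^2/(4\kappa)\le\kappa+wu^2/\kappa$. This gives (5).
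- Otherwise $u=|\hat\tau|+|\tau|$, and the regret is at most $u$. If $u\le2\kappa$, (5) follows. If $u>2\kappa$, then $\epsilon\ge\kappa/(2u)$, so $\phi(u)\ge u/4$ and (5) follows again.

By (3), $\phi(\hat\tau-\tau)\le4\phi(\hat\tau-y)+4w(y-\tau)^2/\kappa$. Combining this with (5) and Lemmas 5, 4 and 1,
$$\mathcal R\le C\Big\{NT\kappa+\Lambda^2Q_\kappa(h(\kappa))+\sum_{\ell=1}^LN\gamma_\ell h(\gamma_\ell)\Big\}.\tag{6}$$

Let $L$ be the largest integer such that $\gamma_L\ge1/(NT)$ and $Q_{\gamma_\ell}(h(\gamma_\ell))\le NT\gamma_\ell$ for all $0\le\ell\le L$. It exists because $h(1)=0$. For all these $\ell$,
$$N\gamma_\ell h(\gamma_\ell)\le Q_{\gamma_\ell}(h(\gamma_\ell))\le\Psi.$$
By maximality, either $\kappa/2<1/(NT)$ or $NT\kappa/2\le\Psi$. So $NT\kappa\le2(1+\Psi)$. Since $L\le2\Lambda$, (6) proves Theorem 2. $\square$

## C Proofs of Theorem 3 and the Corollaries

Suppose that a positive function $D(\gamma)$ has two properties for all $\gamma\in[1/(NT),1]$:

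- (a) $h(\gamma)\le C\Lambda D(\gamma)$.
- (b) There is a $\gamma$-tree with zero costs and depth at least $cD(\gamma)$.

Put $\Psi_D=\sup_\gamma\min\{NT\gamma,Q_\gamma(D(\gamma))\}$. Lemma 3 and Theorem 2 give
$$c\Psi_D\le\mathcal R_0^*\le C\Lambda^3(1+\Psi_D).\tag{7}$$
Up to a factor of 3, $\Psi_D$ is the sum of the three suprema obtained by keeping one term of $Q_\gamma$ at a time.

### C.1 Theorem 3 and Corollary 1

Appendix B uses the class only through covers of the sequences $f_i(x_{i,t})$. Lemma 3 needs only that each path of the tree, with every node repeated through a block, be an admissible row. So (7) remains valid under A4, with covers of the sequences $x_t^\top\beta_t$. We verify (a) and (b) for
$$D(\gamma)=\min\{d+\sqrt d\,V/\gamma,\ (1+V)/\gamma^2\}=d_\gamma+\sqrt{d_\gamma}\,V/\gamma,\qquad d_\gamma=\min(d,\gamma^{-2}).$$

**Covers.** We use a perceptron-type argument. Keep a vector $z$ in the unit ball, initially zero. At time $t$, while $|x_t^\top(\beta_t-z)|>\gamma$, make a *correction*: add $\gamma x_t\,\mathrm{sign}\{x_t^\top(\beta_t-z)\}$ to $z$ and project onto the ball. Then output $x_t^\top z$.

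Each correction lowers $\|z-\beta_t\|^2$ by at least $\gamma^2$. A move of $\beta$ by distance $v$ raises it by at most $4v$. So there are at most $(1+4V)/\gamma^2$ corrections. Their times and signs, together with the contexts, determine the outputs. Taking one expert per list of corrections gives $h(\gamma)\le C\Lambda(1+V)/\gamma^2$, which proves (a) when $d>\gamma^{-2}$.

If $d\le\gamma^{-2}$, put $\rho=\gamma\sqrt d\le1$. Split time greedily into at most $1+V/\rho$ intervals, within each of which $\beta$ has path length at most $\rho$. At the start of each interval, reset $z$ to a point within $\rho$ of $\beta_t$, taken from a fixed net of the ball of size at most $(3/\rho)^d$.

Within an interval, $\|z-\beta_t\|\le2\rho$, so a move of distance $v$ raises the squared distance by at most $4\rho v$. There are thus at most $5\rho^2/\gamma^2=5d$ corrections per interval. Recording start times, net points and corrections gives $h(\gamma)\le C\Lambda d(1+V/\rho)$, which is (a).

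**Trees.** Put $m=\lfloor d_\gamma\rfloor$ and $k=1+\lfloor V/(\gamma\sqrt m)\rfloor$. Let the contexts run $k$ times through $m$ orthonormal vectors. During each run, give $\beta$ the coordinates $\pm\gamma/2$ along these vectors, according to that run's $m$ signs.

Then $\|\beta\|\le1/2$, and the total variation is at most $(k-1)\gamma\sqrt m\le V$. Condition (1) holds exactly, with zero costs and gaps $\gamma/2$. The depth is $mk\ge\max(m,\sqrt m\,V/\gamma)\ge D(\gamma)/4$, which is (b).

**Evaluation.** For $T\le n\le NT$, equating $n\gamma$ with each of $d/\gamma$, $\sqrt d\,V/\gamma^2$ and $(1+V)/\gamma^3$ gives
$$\sup_\gamma\min\{n\gamma,D(\gamma)/\gamma\}\asymp F(n).$$
The crossing point of $n\gamma$ and $D(\gamma)/\gamma$ is at least $n^{-1/2}$ and, since $V\le T$, at most $2^{1/4}$. Hence the restriction on $\gamma$ affects only constants.

The first two terms of $Q_\gamma$ therefore contribute $N\min\{\sqrt{rT},F(T)\}$ and $rF(NT/r)$, up to constants. The first of these is at least $N\sqrt T$. For the third term, write
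$$\gamma D(\gamma)=\min(\gamma d,1/\gamma)+V\min(\sqrt d,1/\gamma).$$
The first summand contributes at most $N\sqrt T$. The second contributes at most $N\min\{\sqrt d\,V,\sqrt{VT}\}$, with equality at $\gamma=\sqrt{V/T}$. If this $\gamma$ is below $1/(NT)$, the quantity is below 1 and is absorbed. With (7), this proves Theorem 3.

Corollary 1 is the case $V=0$, where terms containing the factor $V$ are read as zero. For its last claim, $r\le N$ gives $\sqrt{rdNT}\le N\sqrt{dT}$ and $r^{1/4}(NT)^{3/4}\le NT^{3/4}$, while $T\le N$ gives $r^{1/4}(NT)^{3/4}\le N\sqrt{rT}$. $\square$

### C.2 Corollary 2

Here constants depend on $s$ and $d$. Take $D(\gamma)=\gamma^{-p}$. The Hölder ball has a sup-norm $\gamma$-net of log-size at most $C\gamma^{-d/s}$ (Kolmogorov & Tikhomirov, 1959), which gives (a).

For (b), fix a smooth $\psi$ supported in $(-1/2,1/2)^d$ with $\psi(0)=1$. Let $x_j$ range over the centers of the $k^d$ grid cubes of side $1/k$. The functions
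$$\frac\gamma2\sum_j\sigma_j\psi\{k(x-x_j)\}$$
take the value $\sigma_j\gamma/2$ at $x_j$ and have Hölder norm at most $C\gamma k^s$. Take $k=\lfloor(C\gamma)^{-1/s}\rfloor$ if this is positive. Otherwise the constants $\pm\gamma/2$ give depth $1\ge c\gamma^{-p}$.

For the three terms of $Q_\gamma(\gamma^{-p})$, the crossing with $NT\gamma$ occurs respectively at
$$\gamma=\min\{\sqrt{r/T},\,T^{-1/(p+2)}\},\qquad\gamma=\{r/(NT)\}^{1/(p+2)},\qquad\gamma=T^{-1/p}.$$
For $p\ge1$ these give the three stated terms. For $p<1$, both the third supremum and $NT^{1-1/p}$ are at most $N$, so they are absorbed by the first term.

Finally, if $T\le N$, the second term is at most
$$Nr^{1/(p+2)}T^{p/(p+2)}=N(\sqrt{rT})^{2/(p+2)}(T^{1-1/p})^{p/(p+2)}\le N\max\{\sqrt{rT},\,T^{1-1/p}\},$$
which proves the last claim. $\square$
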